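# Optimal Concentration Inequalities for Suprema of Compound Poisson Point Processes with Unbounded Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wu stated a Bernstein inequality for a single stochastic integral of a discrete compound Poisson point process of infinite order. We correct it and extend it to the supremum $Z$ over any countable, uniformly bounded class of integrands. For every jump law with an exponential moment, and for both signs, we find the smallest function $A$ such that $\log \mathrm Ee^{\pm tZ}\le \pm s\,\mathrm EZ+\sup_f\int A(f)\,d\lambda$. For the negative binomial and other classical processes, this gives the exact worst-case Laplace transform in the upper tail, given the weak variance and the mean. The bound has no logarithmic factor in the total intensity. We also characterize the jump laws for which Talagrand's inequality holds, and show that an exponential moment is not enough. An application to penalized negative binomial regression is included.

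## 1. Introduction

High-dimensional inference for over-dispersed counts requires deviation bounds for weighted sums of compound Poisson variables, often uniformly over many choices of weights. The difficulty is that the jumps of these laws, the negative binomial (NB) law in particular, are unbounded.

Let $CP$ be a discrete compound Poisson point process (DCPP) with intensity $\lambda$ and jump size $J$. Put $m=\mathrm EJ$, $m_2=\mathrm EJ^2$, $S(f)=\int f\,(dCP-m\,d\lambda)$ and $V_f=\int f^2d\lambda$. The main concentration theorem of Zhang and Wu (2017, Theorem 3.1) asserts that, if $m<\infty$,
$$
P\Big(S(f)\ge m\big[\sqrt{2yV_f}+\tfrac y3\|f\|_\infty\big]\Big)\le e^{-y},\qquad y>0. \tag{1.1}
$$
For constant $J$ this is an inequality of Reynaud-Bouret (2003). For every other jump law it is false. To see this, take $f=1$. If $m_2<\infty$, let the total intensity grow. The left side tends to the standard normal tail at $m\sqrt{2y/m_2}$, which exceeds $e^{-y}$ for large $y$ because $m^2<m_2$. If $m_2=\infty$, then $S(1)$ has no exponential tail. The error in the proof is that one Chernoff parameter is optimized separately for each jump size.

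For one integrand, a correct bound follows from Campbell's formula. See Houdré (2002) and Kontoyiannis and Madiman (2006) for Lipschitz functions, and Chen (2026) for optimal sub-gamma scales. We consider the harder problem of $Z=\sup_{f\in\mathcal F}S(f)$.

For bounded summands, suprema are governed by the inequality of Talagrand (1996). Reynaud-Bouret (2003) proved a Poisson version. Bousquet (2002) and Klein and Rio (2005) obtained the variance factor $\sigma^2+2\mathrm EZ$, where $\sigma^2$ is the largest variance in the class. The general results for unbounded summands depend on the largest summand or on the envelope of the class (Adamczak, 2008; Marchina, 2021; Adamczak, Polaczyk and Strzelecki, 2022). For an NB process the largest jump grows like the logarithm of the total intensity, and so does the scale parameter in Adamczak's bound. Houdré, Marchal and Reynaud-Bouret (2008) obtained dimension-free bounds for $\ell_p$-norms of infinitely divisible vectors with independent coordinates. None of these results determines the optimal bound for a general class.

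Our main result, Theorem 3.1, finds the optimal inequality of the form given in the abstract for every jump law with an exponential moment. When $kP(J=k)$ is log-concave, as it is for the NB process, it yields for $|f|\le1$ and $V=\sup_fV_f$
$$
\log \mathrm Ee^{\pm t(Z-\mathrm EZ)}\le \frac14\Big(\sqrt V+\sqrt{V+4\mathrm EZ/m}\Big)^2\,\mathrm E\big(e^{tJ}-1-tJ\big). \tag{1.2}
$$
With the plus sign, (1.2) is sharp at every value of $V$, $\mathrm EZ$ and $t$.

The proof uses several earlier ideas. Compensating each member of the class inside the supremum is a device of Klein and Rio (2005, Sect. 4). Our Lemma 3.2 is related in form to the infimum-convolution inequalities of Samson (2007). Interpolation in the Lévy measure goes back at least to Houdré, Pérez-Abreu and Surgailis (1998). What handles the unbounded jumps here is a reduction to hinge functions of a single jump, together with a monotonicity property of tilted jump laws.

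Section 2 introduces the processes and states the characterization of jump laws. Section 3 contains the concentration inequalities, and Section 4 the application. Two proofs are deferred to the Appendix.

## 2. Discrete compound Poisson point processes

### 2.1 Definition and preliminaries

Let $J$ have law $P(J=k)=\alpha_k$, $k\ge1$, with finite mean $m$. An *intensity* is an absolutely continuous measure $\lambda$ on a Borel set $\mathcal X\subset\mathbb R^d$ with total mass $\Lambda\in(0,\infty)$.

**Definition 2.1.** The DCPP with intensity $\lambda$ and jump law $(\alpha_k)$ is the random measure $CP(D)=\sum_{i\le N}J_i1_D(X_i)$. Here $N$ is Poisson with mean $\Lambda$, $X_i\sim\lambda/\Lambda$, $J_i\sim J$, and all these variables are independent.

A *class* is a nonempty countable family $\mathcal F$ of measurable functions $f:\mathcal X\to[-1,1]$. Other bounds on $f$ are reached by scaling. We write
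$$
Z=\sup_{f\in\mathcal F}S(f),\qquad V=\sup_{f\in\mathcal F}\int f^2d\lambda,\qquad \psi(u)=e^u-1-u,\qquad \Psi(t)=\mathrm E\psi(tJ),
$$
and $t_*=\sup\{t:\mathrm Ee^{tJ}<\infty\}$. Note that $\mathrm EZ\ge0$ and
$$
|Z|\le CP(\mathcal X)+m\Lambda. \tag{2.1}
$$
For $0<t<t_*$, Campbell's formula gives $\log \mathrm Ee^{tS(f)}=\int\Psi(tf)\,d\lambda$. The power series of $\psi$ gives $\Psi(tg)\le g^2\Psi(t)$ for $|g|\le1$.

**Definition 2.2.** The jump law satisfies (LC) if the sequence $(k\alpha_k)_{k\ge1}$ is log-concave and has no internal zeros. Its *dispersion index* is $\delta=m_2/m$.

Condition (LC) holds for the Poisson, Hermite, Pólya–Aeppli and Neyman type A processes, and for every log-concave jump law. It also holds for the NB process, where $\alpha_k\propto q^k/k$ and $\delta=1/(1-q)$.

For $\theta<t_*$ put
$$
c_\theta=\mathrm E[Je^{\theta J}]/m=1+\Psi'(\theta)/m.
$$

**Lemma 2.1.** Assume (LC).

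(a) For $\zeta\ge0$ and $0\le\theta<t_*$,
$$
\mathrm E\big[e^{\theta J}(J-c_\theta\zeta)_+\big]\le c_\theta\,\mathrm E(J-\zeta)_+. \tag{2.2}
$$
The reverse inequality holds for $\theta\le0$.

(b) We have $t_*\ge1/\delta$, and $\Psi(t)\le \dfrac{m_2t^2}{2(1-\delta t)}$ for $0<t<1/\delta$.

*Proof.* A summable log-concave sequence decays at least geometrically, so $t_*>0$. For $\theta<t_*$ let $K$ have the log-concave law $p_k=k\alpha_ke^{\theta k}/(mc_\theta)$. Then $\mathrm EK=c_\theta'/c_\theta$.

We first recall a standard fact of reliability theory (Barlow and Proschan, 1975). The ratio $P(K\ge k)/p_k=\sum_{i\ge0}p_{k+i}/p_k$ is nonincreasing on the support, so $K$ has a nondecreasing hazard rate. Hence $P(K>i+j)\le P(K>i)P(K>j)$ for integers $i,j\ge0$. Summing over $i$ with $j=\lfloor x\rfloor$ gives
$$
\mathrm E(K-x)_+\le \mathrm EK\,P(K>x),\qquad x\ge0. \tag{2.3}
$$

(a) The function $G(\theta)=\mathrm E[e^{\theta J}(J/c_\theta-\zeta)_+]$ is continuous. It is piecewise $C^1$ because $c_\theta$ is strictly increasing. Away from isolated points,
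$$
G'(\theta)=m\big\{\mathrm E(K-c_\theta\zeta)_+-\mathrm EK\,P(K>c_\theta\zeta)\big\}\le0.
$$
Comparing $G(\theta)$ with $G(0)$ proves (a).

(b) Take $\theta=0$, so that $\mathrm EK=\delta$. Integrating (2.3) against $n(n+1)x^{n-1}dx$ gives $\mathrm EK^{n+1}\le(n+1)\delta\,\mathrm EK^n$. Thus $\mathrm EK^n\le n!\,\delta^n$ and $c_t=\mathrm Ee^{tK}\le1/(1-\delta t)$. It follows that $\Psi'(t)\le m_2t/(1-\delta t)$, and integration gives (b). ∎

### 2.2 A characterization of the jump laws satisfying Talagrand's inequality

For one integrand, a Bernstein inequality holds exactly when $J$ has an exponential moment. For suprema the criterion is different.

**Theorem 2.1.** For a jump law with finite mean, the following are equivalent.

1. There is a constant $C$ such that, for every intensity, every class and every $y>0$,
$$
P\Big(Z>\mathrm EZ+\sqrt{C(V+\mathrm EZ)y}+Cy\Big)\le e^{-y}.
$$
2. There is a constant $C$ such that, for all integers $j\ge0$ and all $y>0$,
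$$
P\big(J>j+\sqrt{Cjy}+Cy\big)\le Ce^{-y}P(J>j).
$$

For example, let $\alpha_k\propto e^{-k}$ on the perfect squares and $\alpha_k=0$ elsewhere. The first square above $j$ is at most $j+2\sqrt j+1$, and the excess over it has a uniformly exponential tail. So Talagrand's inequality holds. With cubes in place of squares the gaps have order $j^{2/3}$, and it fails for every $C$.

The theorem is similar in spirit to the tail criterion of Bobkov and Götze (1999) for the convex Poincaré inequality on the line. Its proof uses Theorem 3.1 and is given in the Appendix.

## 3. Concentration inequalities for suprema

We pass from Laplace transforms to tails by the following standard result.

**Lemma 3.1** (Boucheron, Lugosi and Massart, 2013, Sect. 2.4). If $\log \mathrm Ee^{tX}\le \nu t^2/(2(1-ct))$ for $0<t<1/c$, then $P(X>\sqrt{2\nu y}+cy)\le e^{-y}$ for all $y>0$.

Fix a sign $\varepsilon\in\{+1,-1\}$, and numbers $0<t<t_*$ and $s\ge0$. For $g\in[-1,1]$ and $\tau\in[0,\infty]$, write $\bar g=1-g$ and define
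$$
w_{g,\tau}(r)=gr+\bar g(r-\tau)_+,\qquad r\ge0,
$$
$$
\Theta^\varepsilon_{t,s}(g,\tau)=\mathrm E\Big[e^{\varepsilon w_{g,\tau}(tJ)}-1-\varepsilon tgJ-\varepsilon\bar g(sJ-\tau)_+\Big],\qquad
A^\varepsilon_{t,s}(g)=\sup_\tau\Theta^\varepsilon_{t,s}(g,\tau).
$$
The function $A^\varepsilon_{t,s}$ is bounded because $|w_{g,\tau}(r)|\le r$. It is convex because $w_{g,\tau}(r)$ is affine in $g$.

**Theorem 3.1.** Consider any jump law with $t_*>0$.

(a) For every intensity and every class,
$$
\log \mathrm Ee^{\varepsilon tZ}\le\varepsilon s\,\mathrm EZ+\sup_{f\in\mathcal F}\int A^\varepsilon_{t,s}(f)\,d\lambda. \tag{3.1}
$$

(b) Suppose that (3.1) holds for all intensities and all finite classes of simple functions with $B:[-1,1]\to\mathbb R$ in place of $A^\varepsilon_{t,s}$. Then $B\ge A^\varepsilon_{t,s}$ everywhere.

In particular, for $a,b\ge0$, the inequality $\log \mathrm Ee^{t(Z-\mathrm EZ)}\le aV+b\,\mathrm EZ$ holds for all intensities and classes if and only if $A^+_{t,t+b}(g)\le ag^2$ on $[-1,1]$. Under (LC) this criterion can be solved explicitly.

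**Theorem 3.2.** Assume (LC), let $0<t<t_*$, and put
$$
v(V,M)=\tfrac14\big(\sqrt V+\sqrt{V+4M/m}\big)^2.
$$

(a) For every intensity, every class and both signs,
$$
\log \mathrm Ee^{\pm t(Z-\mathrm EZ)}\le v(V,\mathrm EZ)\,\Psi(t). \tag{3.2}
$$

(b) For all $V_0,M_0\ge0$ there are an intensity and a sequence of finite classes along which $V\to V_0$, $\mathrm EZ\to M_0$ and
$$
\log \mathrm Ee^{t(Z-\mathrm EZ)}\to v(V_0,M_0)\Psi(t)\qquad\text{for every }0<t<t_*.
$$

(c) For every intensity and every class,
$$
\log \mathrm Ee^{t(Z-\mathrm EZ)}\le\sup_{f\in\mathcal F}\log \mathrm Ee^{tS(f)}+\frac{t\Psi'(t)}m\,\mathrm EZ,
$$
and the coefficient of $\mathrm EZ$ cannot be lowered.

Regression requires independent processes with different jump laws.

**Corollary 3.1.** Let $CP_1,\dots,CP_n$ be independent DCPPs satisfying (LC), with dispersion indices $\delta_i$ and compensated integrals $S_i$. Let $\mathcal F$ be a nonempty countable family of measurable tuples $(f_1,\dots,f_n)$ with $|f_i|\le b_i$. Put
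$$
Z=\sup_{\mathcal F}\sum_iS_i(f_i),\qquad \sigma^2=\sup_{\mathcal F}\operatorname{Var}\sum_iS_i(f_i),\qquad \kappa=\max_i\delta_ib_i.
$$
Then, for $y>0$ and both signs,
$$
P\Big(\pm(Z-\mathrm EZ)>\sqrt{2(\sigma^2+2\kappa\,\mathrm EZ)y}+\kappa y\Big)\le e^{-y}. \tag{3.3}
$$

**Remark 1.** For one process and one integrand, (3.3) becomes
$$
P\big(S(f)>\sqrt{2m_2V_fy}+\delta\|f\|_\infty y\big)\le e^{-y},
$$
a correct form of (1.1). For a general class, (3.3) has the variance factor of Bousquet's inequality, with the dispersion index in the role of a bound on the jumps. The scale $\kappa$ does not grow with $n$ or with the intensities. Theorem 3.2(c) is a counterpart, for unbounded jumps, of the rate-function bounds of Marchina (2019). The example of the cubes in Section 2.2 shows that (LC) cannot be replaced by the existence of an exponential moment.

The proof of Theorem 3.1 rests on a penalized inequality. Call $W:\mathbb R^p\to\mathbb R$ *max-type* if it is convex, nondecreasing in each coordinate, and satisfies $W(z+c\mathbf 1)=W(z)+c$ for real $c$. Such functions are 1-Lipschitz for the supremum norm. They are stable under translation and averaging, and their gradients are probability vectors.

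**Lemma 3.2.** Let $f_1,\dots,f_p$ be measurable with values in $[-1,1]$. Put $A=A^\varepsilon_{t,s}$, $\mathbf S=(S(f_j))_{j\le p}$ and $\mathbf a=(\int A(f_j)\,d\lambda)_{j\le p}$. For every max-type $W$,
$$
\log \mathrm E\exp\{\varepsilon W(t\mathbf S-\varepsilon\mathbf a)\}\le\varepsilon\,\mathrm EW(s\mathbf S).
$$

*Proof.* Mollification approximates $W$ uniformly by max-type functions. We may therefore assume that $W$ is smooth with bounded first and second derivatives.

Write $\mathbf f=(f_1,\dots,f_p)$. Let $(N_u)$ be a Poisson process of rate $\Lambda$, independent of the $(X_i,J_i)$, and set
$$
\mathbf S_u=\sum_{i\le N_u}J_i\mathbf f(X_i)-um\int\mathbf f\,d\lambda,\qquad 0\le u\le1.
$$
Then $\mathbf S_1$ has the law of $\mathbf S$. Define
$$
W_u(z)=\mathrm EW(z+s\mathbf S_{1-u}),\qquad R_u=t\mathbf S_u-\varepsilon u\mathbf a,\qquad H(u)=\mathrm Ee^{\varepsilon W_u(R_u)}.
$$
The claim is that $H(1)\le H(0)$.

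Each $W_u$ is max-type. For fixed $(u,z,x)$ put
$$
\pi=\nabla W_u(z),\qquad g=\langle\pi,\mathbf f(x)\rangle,\qquad w(r)=W_u(z+r\mathbf f(x))-W_u(z).
$$
The function $W_u(z)$ is $C^1$ in $(u,z)$, and the backward equation reads
$$
\partial_uW_u(z)=-\int \mathrm E[w(sJ)-sgJ]\,\lambda(dx).
$$
Dynkin's formula therefore gives
$$
H(1)-H(0)=\int_0^1\mathrm E\Big[e^{\varepsilon W_u(R_u)}\int D(u,R_u,x)\,\lambda(dx)\Big]du,
$$
where
$$
D(u,z,x)=\mathrm E\Big[e^{\varepsilon w(tJ)}-1-\varepsilon tgJ-\varepsilon\big(w(sJ)-sgJ\big)\Big]-\sum_j\pi_jA(f_j(x)). \tag{3.4}
$$
All terms are integrable. Indeed, $|w(r)|\le r$, and $\sup_ue^{\varepsilon W_u(R_u)}$ is at most a constant times $\exp(t\sum_{i\le N_1}J_i)$.

The function $w$ is convex, with $w(0)=0$, $w'(0)=g$ and $w'\le1$. Hence
$$
w=\int w_{g,\tau}\,\eta(d\tau)
$$
for a probability measure $\eta$ on $[0,\infty]$. If $g<1$, take $\eta[0,r]=(w'(r)-g)/\bar g$ and place the remaining mass at infinity. If $g=1$, any $\eta$ will do.

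By Jensen's inequality for the exponential, the expectation in (3.4) is at most $\int\Theta^\varepsilon_{t,s}(g,\tau)\,\eta(d\tau)\le A(g)$. By convexity, $A(g)\le\sum_j\pi_jA(f_j(x))$. Thus $D\le0$. ∎

*Proof of Theorem 3.1.* (a) For a finite class, apply Lemma 3.2 with $W(z)=\max_jz_j$. For either sign,
$$
\varepsilon W(t\mathbf S-\varepsilon\mathbf a)\ge\varepsilon tZ-\max_ja_j,
$$
which gives (3.1). Countable classes follow by dominated convergence, using (2.1).

(b) *Step 1: test classes.* Let $\lambda$ be $\Lambda$ times Lebesgue measure on the unit cube. Cut the cube into $n$ equal slabs along the first coordinate. For $g\in[-1,1]$ and an integer $0\le r\le n$, put
$$
\mathcal F_{n,r,g}=\{g+\bar g1_D:\ D\text{ is a union of }r\text{ slabs}\}. \tag{3.5}
$$
Almost surely, the points of the process lie in different slabs for all large $n$. So the supremum over this class converges, as $n\to\infty$, to
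$$
Z_r=g\,(CP(\mathcal X)-m\Lambda)+\bar g\,T_r.
$$
Here $T_r$ is the sum of the $r$ largest jumps, or of all jumps if there are fewer than $r$. Also $\int B(f)\,d\lambda\to\Lambda B(g)$. By (2.1) and dominated convergence, the hypothesis implies
$$
\log \mathrm Ee^{\varepsilon tZ_r}-\varepsilon s\bar g\,\mathrm ET_r\le\Lambda B(g)\qquad\text{for all }\Lambda\text{ and }r. \tag{3.6}
$$

Fix $\tau<\infty$. For $c\ge0$,
$$
cT_r\le r\tau+\sum_{i\le N}(cJ_i-\tau)_+, \tag{3.7}
$$
with equality when exactly $r$ jumps satisfy $cJ_i>\tau$. Put $U=\sum_{i\le N}w_{g,\tau}(tJ_i)-tgm\Lambda$. Then $tZ_r\le U+\bar gr\tau$, and Campbell's formula gives
$$
\log \mathrm Ee^{\varepsilon U}=\Lambda\,\mathrm E\big[e^{\varepsilon w_{g,\tau}(tJ)}-1-\varepsilon tgJ\big].
$$

*Step 2: the case $\varepsilon=1$.* Under the probability with density $e^U/\mathrm Ee^U$, the number of jumps with $tJ_i>\tau$ is Poisson with mean $\Lambda\omega$, where $\omega=\mathrm E[e^{w_{g,\tau}(tJ)};\,tJ>\tau]$. By Markov's inequality this number is at most $2\Lambda\omega$ with probability at least $1/2$. Hence some value $r$ has probability at least $1/(4\Lambda\omega+2)$. For this $r$, the equality case of (3.7) yields
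$$
\log \mathrm Ee^{tZ_r}\ge\bar gr\tau+\log \mathrm Ee^U-\log(4\Lambda\omega+2).
$$
Again by (3.7), $s\,\mathrm ET_r\le r\tau+\Lambda \mathrm E(sJ-\tau)_+$. So the left side of (3.6) is at least $\Lambda\Theta^+_{t,s}(g,\tau)-o(\Lambda)$ as $\Lambda\to\infty$.

*Step 3: the case $\varepsilon=-1$.* Let $p_0=P(sJ>\tau)$ and $r=\lfloor\Lambda p_0\rfloor$. The number $N'$ of jumps with $sJ_i>\tau$ is Poisson with mean $\Lambda p_0$. If $p_0>0$, keeping the first $\min(r,N')$ of these jumps gives
$$
s\,\mathrm ET_r\ge \mathrm E\min(r,N')\;\mathrm E[sJ\mid sJ>\tau]=r\tau+\Lambda \mathrm E(sJ-\tau)_+-O(\sqrt\Lambda).
$$
If $p_0=0$, the same lower bound is trivial. Moreover, $\log \mathrm Ee^{-tZ_r}\ge\log \mathrm Ee^{-U}-\bar gr\tau$. So the left side of (3.6) is at least $\Lambda\Theta^-_{t,s}(g,\tau)-o(\Lambda)$.

In both cases, dividing by $\Lambda$ gives $B(g)\ge\Theta^\varepsilon_{t,s}(g,\tau)$. The value $\tau=\infty$ follows by dominated convergence. ∎

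*Proof of Theorem 3.2.* At $g=1$ we have $A^\pm_{t,s}(1)=\Psi(\pm t)$, and $\tau=\infty$ contributes $\Psi(\pm tg)$. Both values satisfy the bounds below. In Steps 1 and 2 we may therefore take $g<1$ and $\tau<\infty$. Let $\gamma\ge0$.

*Step 1: the function $A^+$.* Put $\tilde c_\theta=c_{\max(\theta,0)}$. Inequality (2.2) holds for all $\theta<t_*$ with $\tilde c_\theta$ in place of $c_\theta$, since for $\theta<0$ it only uses $e^{\theta J}\le1$. Define $s_g>0$ by
$$
\bar gs_g=\int_{tg}^t\tilde c_\theta\,d\theta=\bar gt+\frac{\Psi(t)-\Psi(tg_+)}m.
$$
Let $\zeta=\tau/s_g$ and $h(\theta)=\int_{tg}^\theta(J-\tilde c_u\zeta)_+\,du$. Then
$$
\bar g(tJ-\tau)_+\le h(t),\qquad h(\theta)\le(\theta-tg)J\quad(tg\le\theta\le t).
$$
Consequently,
$$
e^{w_{g,\tau}(tJ)}-e^{tgJ}\le e^{tgJ}\big(e^{h(t)}-1\big)=\int_{tg}^te^{tgJ+h(\theta)}h'(\theta)\,d\theta\le\int_{tg}^te^{\theta J}(J-\tilde c_\theta\zeta)_+\,d\theta.
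$$
By (2.2), the expectation of the last integral is at most $\bar gs_g\mathrm E(J-\zeta)_+=\bar g\,\mathrm E(s_gJ-\tau)_+$. Hence
$$
\Theta^+_{t,s}(g,\tau)\le\Psi(tg)+\bar gm(s_g-s)_+.
$$
For $s=t+\gamma/m$ this reads
$$
A^+_{t,s}(g)\le\Psi(tg)+\big[\Psi(t)-\Psi(tg_+)-\gamma\bar g\big]_+. \tag{3.8}
$$

*Step 2: the function $A^-$.* By definition,
$$
\Theta^-_{t,s}(g,\tau)=\Psi(-tg)-\mathrm E\big[e^{-tgJ}\big(1-e^{-\bar g(tJ-\tau)_+}\big)\big]+\bar g\,\mathrm E(sJ-\tau)_+.
$$
Put $\theta=-t(1+g)/2\le0$. Use $1-e^{-u}\ge ue^{-u/2}$ for $u\ge0$, and then the reverse form of (2.2) with $\zeta=\tau/(tc_\theta)$. This gives
$$
\mathrm E\big[e^{-tgJ}\big(1-e^{-\bar g(tJ-\tau)_+}\big)\big]\ge\bar g\,\mathrm E\big[e^{\theta J}(tJ-\tau)_+\big]\ge\bar g\,\mathrm E(tc_\theta J-\tau)_+.
$$
Thus $\Theta^-_{t,s}(g,\tau)\le g^2\Psi(t)+\bar gm(s-tc_\theta)_+$. Since $c_\theta\ge1+\theta m_2/m$ and $\Psi(t)\ge m_2t^2/2$, we have $tc_\theta\ge t-(1+g)\Psi(t)/m$. For $s=(t-\gamma/m)_+$ it follows that
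$$
A^-_{t,s}(g)\le g^2\Psi(t)+\bar g\big[(1+g)\Psi(t)-\gamma\big]_+=\max\{g^2\Psi(t),\ \Psi(t)-\gamma\bar g\}. \tag{3.9}
$$

*Step 3: part (a).* For $0<\rho\le1$ choose
$$
a=\frac{\Psi(t)}{\rho(2-\rho)},\qquad \gamma=\frac{2\Psi(t)}{2-\rho}.
$$
Both numbers are at least $\Psi(t)$, and $ag^2-\Psi(t)+\gamma\bar g=a(g-\rho)^2\ge0$. For $g\ge0$, the right side of (3.8) equals $\max\{\Psi(tg),\Psi(t)-\gamma\bar g\}$. For $g<0$ its bracket vanishes. Together with (3.9), this proves
$$
A^\varepsilon_{t,s}(g)\le ag^2\qquad\text{for }s=(t+\varepsilon\gamma/m)_+. \tag{3.10}
$$
Theorem 3.1 and $\mathrm EZ\ge0$ now give
$$
\log \mathrm Ee^{\varepsilon t(Z-\mathrm EZ)}\le\Psi(t)\,\frac{V+2\rho\,\mathrm EZ/m}{\rho(2-\rho)}.
$$
If $V=0$, then $Z=0$ almost surely. Otherwise write $v=v(V,\mathrm EZ)$ and take $\rho=\sqrt{V/v}$. Then $V=\rho^2v$ and $\mathrm EZ/m=(1-\rho)v$, so the fraction equals $v$.

*Step 4: part (b).* The case $V_0=M_0=0$ is trivial. Otherwise use (3.5) with $\Lambda=v(V_0,M_0)$, $g=\sqrt{V_0/\Lambda}$ and $r=\lfloor\sqrt n\rfloor$. As $n\to\infty$, we have $V\to g^2\Lambda=V_0$ and $Z\to CP(\mathcal X)-gm\Lambda$ almost surely. This limit has mean $\bar gm\Lambda=M_0$ and centered log-Laplace transform $\Lambda\Psi(t)$. Dominated convergence completes the argument.

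*Step 5: part (c).* Take $\gamma=t\Psi'(t)$ in (3.8). The bracket vanishes by convexity of $\Psi$, and Theorem 3.1(a) gives the inequality. Conversely, suppose it holds with a coefficient $\gamma/m\ge0$. Theorem 3.1(b) gives
$$
\Psi(tg)\ge\Theta^+_{t,t+\gamma/m}(g,0)=\Psi(t)-\gamma\bar g.
$$
Letting $g\uparrow1$ yields $\gamma\ge t\Psi'(t)$. ∎

## 4. Application

### 4.1 KKT conditions in NB regression

Let $\phi_1,\dots,\phi_n\in\mathbb R^p$ be fixed. Let $Y_1,\dots,Y_n$ be independent NB variables with means $\mu_i=e^{\phi_i^T\beta^*}$ and variances $\mu_i\delta_i$, where $\delta_i=1+\mu_i/\vartheta$ and $\vartheta>0$. Up to a constant, the negative average log-likelihood is
$$
\ell(\beta)=-\frac1n\sum_i\big[Y_i\phi_i^T\beta-(\vartheta+Y_i)\log(\vartheta+e^{\phi_i^T\beta})\big].
$$
Its gradient at $\beta^*$ and the Fisher information are
$$
\dot\ell(\beta^*)=-\frac1n\sum_i\phi_i\frac{Y_i-\mu_i}{\delta_i},\qquad \mathcal I=\frac1n\sum_i\frac{\mu_i}{\delta_i}\phi_i\phi_i^T.
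$$

Partition the coordinates into $L$ groups $G$, and consider the penalty $\operatorname{pen}(\beta)=\sum_Gw_G\|\beta_G\|_2$. As in Ivanoff, Picard and Rivoirard (2016) and Zhang and Wu (2017), the weights should make $\beta^*$ satisfy the Karush–Kuhn–Tucker (KKT) bounds $\|\dot\ell_G(\beta^*)\|_2\le w_G$ with high probability. Let $\mathcal I_G$ be the diagonal block of $\mathcal I$ for $G$, and put
$$
K_G=\max_i\|\phi_{i,G}\|_2,\qquad d_G=\sqrt{\operatorname{tr}(\mathcal I_G)/n}.
$$

**Proposition 4.1.** Let $y>0$, and suppose that for every group
$$
w_G\ge d_G+\sqrt{\frac{2y\,(\|\mathcal I_G\|_{\rm op}+2K_Gd_G)}n}+\frac{K_Gy}n.
$$
Then, with probability at least $1-Le^{-y}$, we have $\|\dot\ell_G(\beta^*)\|_2\le w_G$ for all $G$.

*Proof.* Each $Y_i$ is the total mass of a DCPP satisfying (LC), with dispersion index $\delta_i$. Apply Corollary 3.1 to the constant functions $f_i=u^T\phi_{i,G}/\delta_i$, where $u$ ranges over a countable dense subset of the unit sphere. Take $b_i=K_G/\delta_i$. Then
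$$
Z=n\|\dot\ell_G(\beta^*)\|_2,\qquad \sigma^2=n\|\mathcal I_G\|_{\rm op},\qquad \kappa=K_G,
$$
and $\mathrm EZ\le(\mathrm EZ^2)^{1/2}=nd_G$. A union bound over the groups finishes the proof. ∎

The dispersion cancels from the scale $\kappa$. Also $\mu_i/\delta_i\le\vartheta$, so valid weights can be computed from the design and $\vartheta$, without a bound on the means.

### 4.2 An oracle inequality

Let $\hat\beta$ minimize $\ell+\operatorname{pen}$. On the event of Proposition 4.1, the symmetric Bregman divergence satisfies
$$
(\hat\beta-\beta^*)^T\big(\dot\ell(\hat\beta)-\dot\ell(\beta^*)\big)\le2\operatorname{pen}(\beta^*),
$$
with no condition on the design. The argument is the usual one. The KKT conditions give $(\hat\beta-\beta^*)^T\dot\ell(\hat\beta)\le\operatorname{pen}(\beta^*)-\operatorname{pen}(\hat\beta)$. On the event, $-(\hat\beta-\beta^*)^T\dot\ell(\beta^*)\le\operatorname{pen}(\hat\beta)+\operatorname{pen}(\beta^*)$. Adding the two proves the claim.

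## 5. Appendix: Proofs

### 5.1 Proof of Theorem 2.1

*Step 1: statement 1 implies statement 2.* Apply statement 1 to the classes (3.5) with $g=0$ and $r=1$, and let $n\to\infty$. Then $V\to0$, and $Z$ converges to the largest jump $T_1$ almost surely and in mean. Fatou's lemma gives
$$
P\big(T_1>\mathrm ET_1+\sqrt{Cy\,\mathrm ET_1}+Cy\big)\le e^{-y}. \tag{5.1}
$$
Fix $j$ with $P(J>j)>0$ and choose $\Lambda=1/(2P(J>j))$. Let $X$ have the law of $J-j$ given $J>j$, and put $\mu=\mathrm EX<\infty$. By (3.7), $\mathrm ET_1\le j+\mu/2$. For $x\ge0$,
$$
P(T_1>j+x)=1-e^{-P(X>x)/2}\ge\tfrac13P(X>x).
$$
Insert these bounds into (5.1) and use $\sqrt{Cy\mu/2}\le\mu/4+Cy/2$. We obtain
$$
P\big(X>\tfrac34\mu+\sqrt{Cjy}+2Cy\big)\le3e^{-y}. \tag{5.2}
$$
So $X$ is stochastically dominated by $\frac34\mu+\sqrt{Cj\xi}+2C\xi$, where $\xi-\log3$ is standard exponential. Since $\mathrm E\xi<3$, taking expectations gives $\mu/4\le\sqrt{3Cj}+6C$.

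For $y\ge1$, the threshold in (5.2) is therefore at most $(1+3\sqrt3)\sqrt{Cjy}+20Cy$. For $y<1$ we have $3e^{-y}>1$. Hence statement 2 holds with the constant $\max(40C,3)$.

*Step 2: a moment bound for the overshoot.* Assume statement 2. It extends to real levels $\zeta\ge0$ by taking $j=\lfloor\zeta\rfloor$. If $P(J>\zeta)>0$, let $X$ have the law of $J-\zeta$ given $J>\zeta$. Define $\xi>0$ by $X=\sqrt{C\zeta\xi}+C\xi$, so that $P(\xi>y)\le Ce^{-y}$. For $0<t\le1/(8C)$,
$$
X^2\le2C\zeta\xi+2C^2\xi^2,\qquad 2tX\le4Ct^2\zeta+\xi/2.
$$
Hence there is $C_1$, depending only on $C$, such that for all $\zeta\ge0$
$$
\mathrm E\big[(J-\zeta)_+^2e^{2t(J-\zeta)}\big]\le C_1(1+\zeta)e^{4Ct^2\zeta}P(J>\zeta). \tag{5.3}
$$
In particular $\mathrm E[J^2e^{2tJ}]\le C_1$, so $t<t_*$.

*Step 3: statement 2 implies statement 1.* Put $C_2=2\max(C,C_1)$ and $s=t+2C_2t^2$. Fix $\tau<\infty$ and write $u=(tJ-\tau)_+$. Then
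$$
\Theta^+_{t,s}(g,\tau)=\mathrm E\psi(tgJ+\bar gu)-\bar g\,\mathrm E[(sJ-\tau)_+-u].
$$
We claim that
$$
\psi(tgJ+\bar gu)\le\tfrac12\psi(2tgJ)+\tfrac12\bar g\,\psi(2u)\le t^2g^2J^2e^{2tJ}+\bar g\,u^2e^{2u}.
$$
For $g\ge0$ the first inequality follows from convexity. For $g<0$ the argument of $\psi$ lies between $tgJ$ and $u$. The left side is then at most $\psi(tgJ)+\psi(u)$, and we use $\psi(x)\le\psi(2x)/2$ and $\bar g\ge1$. The second inequality follows from $\psi(x)\le x^2e^{|x|}/2$.

Let $\zeta=\tau/(t+C_2t^2)$. When $u>0$ we have $u=t(J-\zeta)-C_2t^2\zeta$. Since $C_2\ge2C$, (5.3) gives
$$
\mathrm E[u^2e^{2u}]\le C_1t^2(1+\zeta)P(J>\zeta).
$$
On the other hand, as $J\ge1$ and $C_2\ge2C_1$,
$$
(sJ-\tau)_+-u\ge C_2t^2J\,1_{\{J>\zeta\}}\ge C_1t^2(1+\zeta)1_{\{J>\zeta\}}.
$$
The terms multiplied by $\bar g$ thus have a nonpositive sum. Taking the supremum over $\tau$ gives $A^+_{t,s}(g)\le C_1t^2g^2$. By Theorem 3.1,
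$$
\log \mathrm Ee^{t(Z-\mathrm EZ)}\le2C_2t^2(V+\mathrm EZ),\qquad 0<t\le1/(8C).
$$
Lemma 3.1 now gives statement 1 with the constant $8C_2$. ∎

### 5.2 Proof of Corollary 3.1

We may assume that $\mathcal F$ is finite and all $b_i>0$. Fix $0<t<1/\kappa$ and put
$$
h=\frac{t^2}{2(1-\kappa t)},\qquad s=(t+2\varepsilon\kappa h)_+.
$$
Let $m_i$, $m_{2,i}$, $\Psi_i$ and $\lambda_i$ refer to the $i$th process, and let $A_i$ be its function $A^\varepsilon_{tb_i,sb_i}$. Lemma 2.1(b) gives $\Psi_i(tb_i)\le m_{2,i}b_i^2h$, so $2\Psi_i(tb_i)/m_i\le2\kappa hb_i$.

By definition, $A^+_{t,s}$ is nonincreasing in $s$ and $A^-_{t,s}$ is nondecreasing in $s$. Therefore (3.10) with $\rho=1$ yields
$$
\int A_i(f_i/b_i)\,d\lambda_i\le h\,m_{2,i}\int f_i^2\,d\lambda_i=h\operatorname{Var}S_i(f_i).
$$

Let $\mathbf S^{(i)}$ and $\mathbf a^{(i)}$ be the vectors, indexed by $\mathcal F$, with entries $S_i(f_i)$ and $\int A_i(f_i/b_i)\,d\lambda_i$. Set
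$$
R_i=\sum_{l\le i}\big(t\mathbf S^{(l)}-\varepsilon\mathbf a^{(l)}\big),\qquad W_i(z)=\mathrm E\max_{f\in\mathcal F}\Big(z_f+s\sum_{l>i}S_l(f_l)\Big).
$$
Apply Lemma 3.2 conditionally to the max-type function $W_i(R_{i-1}+\cdot)$, with integrands $f_i/b_i$ and parameters $tb_i$ and $sb_i$. This gives
$$
\mathrm E\big[e^{\varepsilon W_i(R_i)}\mid CP_1,\dots,CP_{i-1}\big]\le e^{\varepsilon W_{i-1}(R_{i-1})}.
$$
By iteration, $\mathrm Ee^{\varepsilon W_n(R_n)}\le e^{\varepsilon s\mathrm EZ}$. Since $\varepsilon W_n(R_n)\ge\varepsilon tZ-h\sigma^2$, we conclude that
$$
\log \mathrm Ee^{\varepsilon t(Z-\mathrm EZ)}\le(\sigma^2+2\kappa\,\mathrm EZ)\,h.
$$
Lemma 3.1 completes the proof. ∎

## 6. Summary and discussion

Theorem 3.1 reduces inequalities of the form (3.1), without loss, to a one-dimensional calculation with the jump law. The extremal suprema combine a linear statistic with the sum of the largest jumps. Under (LC), the largest upper Laplace transform of a centered supremum is that of a centered compound Poisson variable with intensity $v(V,\mathrm EZ)$. For general jump laws, Theorem 2.1 determines exactly when a Talagrand inequality holds.

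The optimality statements concern Laplace transforms, and we do not claim that the resulting tail probabilities are exact. In the lower tail, (3.1) is optimal, while its closed form (3.2) need not be.
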